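# A Nearly Linear Time Approximation Algorithm for Total Variation Deconvolution under Poisson Noise

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of a Kullback-Leibler data term plus isotropic total variation over nonnegative images with $n$ pixels. We give an algorithm whose $k$th output has penalized log-likelihood within $O(\log^4 n/k)$ per detected photon of the optimum. The constant is absolute. The bound holds for every nonzero nonnegative system matrix, every regularization parameter, every background (including zero), and all nonzero data for which the objective is finite somewhere. An iteration uses one product with the matrix, one with its transpose, and $O(n\log n\log(nk))$ scalar operations in exact real arithmetic. No total variation subproblem or linear system is solved. For a convolution blur, accuracy $\varepsilon$ per photon therefore costs $n/\varepsilon$ operations up to logarithmic factors. Up to such factors, this is the guarantee known for the Richardson-Lucy algorithm without regularization. The results are theoretical, and no experiments are reported.

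**Keywords** Poisson noise · Total variation · Richardson-Lucy algorithm · Kullback-Leibler divergence · Iteration complexity

**Mathematics Subject Classification** 65K10 · 65Y20 · 68U10 · 90C25

## 1 Introduction

Astronomy, microscopy and emission tomography form images by counting photons. The standard description of such data is

$$g=\mathrm{Poisson}(Af+c\mathbf e),\tag{1.1}$$

where $f\in\mathbb R^n$ is an $m_1\times m_2$ image, $A$ is a matrix with nonnegative entries, $c\ge0$ is the background, and $\mathbf e$ is the all-ones vector. Penalizing the negative log-likelihood by the total variation (TV) leads to the model [16]

$$\min_{f\ge0}\ F(f):=\alpha\big(\mathbf e^T(Af+c\mathbf e)-g^T\log(Af+c\mathbf e)\big)+\sum_{i=1}^n\|D_if\|.\tag{1.2}$$

Here $\alpha>0$, and $D_if\in\mathbb R^2$ is the periodic forward difference gradient at pixel $i$. Let $F^*$ be the minimum and let $N:=\mathbf e^Tg$ be the number of photons. The quantity $(F(f)-F^*)/(\alpha N)$ is the loss of penalized log-likelihood per photon. It is unchanged when $f$, $g$ and $c$ are rescaled together, and it is our measure of accuracy.

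Without the TV term, a strong guarantee is available. Suitably started, the Richardson-Lucy (RL) algorithm [17, 22] has error $O(\log n/k)$ per photon after $k$ steps, whatever $A$ and $g$ are [7, 29]. The question addressed here is whether a guarantee of this kind survives TV regularization when all the work is counted.

The existing methods for (1.2) fall into three groups.

The first group modifies RL. The one-step-late method [8, 10] changes its denominator but has no general convergence guarantee. EM-TV [23] solves a TV denoising problem in each iteration; see [5, 18] for recent Bregman formulations of constrained and regularized RL.

The second group also leaves the penalty to a subproblem. It includes Bregman proximal gradient [1], composite mirror prox [12] and generalized Frank-Wolfe [30] methods.

The third group splits variables in Euclidean norms. It includes PIDAL [9], PIDSplit+ [24] and primal-dual methods [3, 27]. The $O(1/k)$ bounds for such methods [3, 11] contain Euclidean norms of primal and dual variables. Per photon, these grow with the dynamic range, the resolution and $1/\alpha$.

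Our starting point is the algorithm of Zhang, Ng and Bai [28], which belongs to the third group. They separate the blur, the gradient and the sign constraint by three quadratic penalties, so that every subproblem is cheap. They prove convergence, without a rate, to a minimizer of the penalized model. They also observe that the penalties must be large for that model to approximate (1.2), and that it then becomes badly conditioned.

In this paper we keep the subproblems cheap and remove the dependence on conditioning. Assume only that $n\ge2$, $A\neq0$, $N>0$ and $F\not\equiv+\infty$. We construct images $f^k\ge0$ with

$$F(f^k)-F^*\le C\,\alpha N\,\frac{\log^4 n}{k},\qquad k=1,2,\dots,\tag{1.3}$$

where $C$ is an absolute constant. An iteration costs one RL step and $O(n\log n\log(nk))$ scalar operations. The matrix $A$ may be singular, rectangular or spatially varying, and it may have zero columns. To our knowledge, this is the first algorithm for (1.2) whose total cost for a convolution blur, at fixed accuracy per photon, is nearly linear in $n$ uniformly in $A$, $\alpha$, $c$ and $g$.

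Several of our tools come from network flow algorithms. Preconditioning by a family of cuts is due to Sherman [25], who also obtained the rate $1/k$ by letting the primal variables weight the dual regularizer [26]; see also [2, 15]. We combine these ideas with optimistic updates [21] and the Csiszár-Tusnády identity for the EM algorithm [7]. For TV denoising with a quadratic data term, earlier complexity results include the $n^{4/3}$-time approximation of [4] and the grid-independent rates of [14].

The flow methods do not apply directly to (1.2). The likelihood is not Lipschitz, and its dual variable does not lie in a small box. For constraints of this type, the $1/k$ bound of [2] pays a width factor. Our main step is to separate the blur by an RL update. The constraints that remain on the dual variable then form a tree and can be imposed exactly, which removes the width factor.

Section 2 fixes the notation. Section 3 describes the algorithm, and Sect. 4 proves (1.3) and extends it to TV on graphs. Section 5 shows that methods which pass information only between nearby pixels need order $\sqrt n$ iterations in the worst case. Section 6 lists what remains open.

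## 2 Preliminaries

Products $\circ$, quotients, inequalities and scalar functions of vectors are componentwise. The Euclidean norm is $\|\cdot\|$, and $\mathbf 1_S$ is the indicator vector of a set $S$ of pixels. We write $\mathrm{TV}(f):=\sum_i\|D_if\|$ and $D^Tp:=\sum_iD_i^Tp_i$.

We count operations in exact real arithmetic. An arithmetic operation, a comparison, and an evaluation of $\sqrt{\cdot}$, $\exp$, $\log$ or the Lambert function $W$ each count as one scalar operation.

Throughout, we assume that

$$n\ge2,\quad A\ge0,\quad A\ne0,\quad g\ge0,\quad N>0,\quad (A\mathbf e+c\mathbf e)_i>0\ \text{ whenever } g_i>0.\tag{2.1}$$

The last condition says that $F\not\equiv+\infty$. Rows with $g_i=0$ contribute zero to expressions such as $g^T\log(\cdot)$ and $g/(\cdot)$.

Dividing $f$, $g$ and $c$ by $N$ divides $F-F^*$ by $N$. Hence, **up to and including Theorem 4.1, we assume $N=1$.** Put $\lambda:=1/\alpha$, $a:=A^T\mathbf e$, and

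$$J(f):=a^Tf+\lambda\,\mathrm{TV}(f),\qquad \Lambda(f):=g^T\log(Af+c\mathbf e),\qquad E:=J-\Lambda.$$

Then $F/\alpha-E$ is constant. The function $J$ is sublinear on $\mathbb R^n$ and positive at nonzero $f\ge0$.

**Proposition 2.1** *$E$ has a minimizer $f^*$ on $\mathbb R^n_+$, and $J(f^*)\le1$. With $\iota(t):=t-1-\log t$, every $f\ge0$ satisfies*

$$F(f)-F^*\ge\alpha\sum_ig_i\,\iota\Big(\frac{(Af+c\mathbf e)_i}{(Af^*+c\mathbf e)_i}\Big).\tag{2.2}$$

*Proof* On $\mathbb R^n_+$, $J$ grows linearly and $\Lambda$ at most logarithmically. Since $E$ is lower semicontinuous and $E(\mathbf e)<\infty$, a minimizer exists. Optimality gives $J(f)-J(f^*)\ge\langle\nabla\Lambda(f^*),f-f^*\rangle$ for $f\ge0$, which is (2.2). Taking $f=0$ gives $J(f^*)\le\langle\nabla\Lambda(f^*),f^*\rangle\le1$. □

For nonnegative arrays, let $\mathrm{KL}(v,v'):=\sum_j\big(v_j\log(v_j/v_j')-v_j+v_j'\big)$, with the usual conventions at zero. This function is jointly convex, and it does not increase when entries are merged or deleted. We also use the elementary inequalities

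$$\mathrm{KL}(v,v')\ge\|\sqrt v-\sqrt{v'}\|^2,\qquad \langle v-v',t\rangle\le \mathrm{KL}(v,v')+\langle v',\exp(t)-\mathbf e-t\rangle.\tag{2.3}$$

**Definition 2.1** A family $\mathcal L$ of nonempty pixel sets is *laminar* if any two members are nested or disjoint. Its *depth* is the largest number of members containing one pixel. Let $C_S:=J(\mathbf 1_S)$, and let $P$ be the matrix with columns $P_S:=\mathbf 1_S/C_S$, $S\in\mathcal L$. We say that $\mathcal L$ has *quality* $R\ge1$ if every $f\ge0$ can be written as

$$f=Px\quad\text{with}\quad\|x\|_1\le R\,J(f).$$

The coefficients $x_S$ may have either sign. A laminar family has fewer than $2n$ members, and $J(P_S)=1$ for each of them.

## 3 A Richardson-Lucy Algorithm with a Multiscale Denominator

### 3.1 A Laminar Family

We first build a family whose quality does not depend on $a$ or $\lambda$. The construction adapts the Haar analysis of functions of bounded variation [6] to an arbitrary weight $a$, by a stopping rule of the kind used in Frostman's lemma.

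**Lemma 3.1** *Let $L:=\lceil\log_2m_1\rceil+\lceil\log_2m_2\rceil$. A laminar family of depth at most $L+1$ and quality $32L(L+2)$ can be constructed in $O(n\log n)$ operations.*

*Proof* Starting from the whole image, repeatedly halve a longest side of each rectangle, as evenly as possible, until single pixels remain. This gives a binary tree of height at most $L$. For a rectangle $Q$, let $\omega(Q)$ be the length of its shorter side, $Q^+$ its parent, and $f_Q$ the mean of $f$ on $Q$.

A side that has been halved is at least one third as long as the other side. Along a side that has never been halved, $\mathbf 1_Q$ has no jumps. Therefore

$$\mathrm{TV}(\mathbf 1_Q)\le8\,\omega(Q).\tag{3.1}$$

The slices of $Q^+$ parallel to its cut contain $\omega(Q^+)\ge\omega(Q)$ pixels each. Both $f_Q$ and $f_{Q^+}$ are averages of the means of such slices. Hence $\omega(Q)|f_Q-f_{Q^+}|\le\sum_{i\in Q^+}\|D_if\|$, and

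$$\Delta:=\lambda\sum_{Q\ne\text{root}}\omega(Q)|f_Q-f_{Q^+}|\le2L\lambda\,\mathrm{TV}(f).\tag{3.2}$$

Define $\nu(\{j\}):=a_j$ at the leaves, and elsewhere

$$\nu(Q):=\sum_{Q'\text{ child of }Q}\min\{\nu(Q'),\lambda\omega(Q')\}.$$

Call $Q$ *heavy* if it is the root or if $\nu(Q)\ge\lambda\omega(Q)$, and *light* otherwise. Let $Q^\circ$ be $Q$ with its maximal heavy proper descendants $Q_1,Q_2,\dots$ removed. Let $\mathcal L$ consist of the distinct nonempty sets $Q^\circ$.

A pixel belongs to $Q^\circ$ exactly when $Q$ lies on the path from its leaf up to the first heavy node, both ends included. Thus $\mathcal L$ is laminar of depth at most $L+1$, and telescoping along these paths gives

$$f=\sum_{Q\text{ heavy}}f_Q\mathbf 1_{Q^\circ}+\sum_{Q\text{ light}}(f_Q-f_{Q^+})\mathbf 1_{Q^\circ}.\tag{3.3}$$

By induction, $\nu(Q)=a^T\mathbf 1_{Q^\circ}+\lambda\sum_l\omega(Q_l)$. By (3.1), it follows that $J(\mathbf 1_{Q^\circ})\le8\nu(Q)+\lambda\mathrm{TV}(\mathbf 1_Q)$. This is at most $16\lambda\omega(Q)$ for light $Q$. It is at most $16\nu(Q)$ for heavy $Q$, including the root, whose indicator has zero variation.

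Now let $f\ge0$. For a node $Q$ that is not a leaf, the definition of $\nu$ gives

$$\nu(Q)f_Q\le\sum_{Q'\text{ child of }Q}\big(\nu(Q')f_{Q'}+\lambda\omega(Q')|f_{Q'}-f_Q|\big).$$

Iterating down to the leaves shows that the sum of $\nu(Q)f_Q$ over one level of the tree is at most $a^Tf+\Delta$. Writing (3.3) as $f=Px$ and using (3.2), we obtain

$$\|x\|_1\le16(L+1)(a^Tf+\Delta)+16\Delta\le32L(L+2)J(f).$$

Finally, $P$ and the vectors $D_iP_S$ have $O(nL)$ nonzero entries in total, and they can be listed in that many operations. □

### 3.2 The Iteration

Fix a laminar family $\mathcal L$ of quality $R$ and depth $d$. Set

$$\kappa:=2+\log n,\qquad\eta:=\frac1{72\kappa},\qquad\bar s_j:=\frac1{n\max_SP_{jS}}.$$

The dual variable $y=(s,p)$ ranges over

$$\mathcal Y:=\{(s,p):\ s>0,\ P^Ts\le\mathbf e,\ \|p_i\|\le1\text{ for all }i\}.$$

Directly from these definitions,

$$P^T\bar s\le\mathbf e,\qquad s\le n\bar s\quad\text{for }(s,p)\in\mathcal Y.\tag{3.4}$$

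The vector $s$ will be the denominator of the RL step. We measure its mismatch with $a+\lambda D^Tp$ by $r$, and we regularize with $b$:

$$r(y):=P^T(a+\lambda D^Tp-s),$$

$$b_S(y):=\frac1\kappa\Big(\sum_jP_{jS}\,\mathrm{KL}(s_j,\bar s_j)+\frac\lambda2\sum_i\|D_iP_S\|\,\|p_i\|^2\Big),\qquad S\in\mathcal L.$$

Given $V\in\mathbb R^n_+$ and $X,w\in\mathbb R^{\mathcal L}$ with $w\ge\mathbf e/n$, the dual subproblem is

$$\max_{y\in\mathcal Y}\ \langle V,\log s\rangle+\langle X,r(y)\rangle-\langle w,b(y)\rangle.\tag{3.5}$$

It separates in $s$ and $p$. A maximizer in $p$ is

$$p_i=\frac{D_iPX}{\max\{\|D_iPX\|,\ \kappa^{-1}\sum_Sw_S\|D_iP_S\|\}},\qquad 0/0:=0.\tag{3.6}$$

For the maximization in $s$, we call $(s,z)$ a *$\delta$-solution for $(V,X,w)$* if $s>0$, $P^Ts\le\mathbf e$, $z\ge0$, and

$$\frac Vs=P(X+z)+\frac{Pw}\kappa\circ\log\frac s{\bar s},\qquad\mathbf e^Tz\le\langle Pz,s\rangle+\delta.\tag{3.7}$$

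These are the optimality conditions, with complementarity relaxed by $\delta$.

---

**Algorithm 1:** An RL algorithm with a multiscale denominator for problem (1.2).

**Input:** $v^0=\mathbf e/n$, $V^0=0$, and $X^0=\theta^0=r^0=b^0=0$. For $k=1,2,\dots$, do:

**Step 1.** Compute
$$x^k_\pm:=\tfrac1n\exp\big(\mp\eta(\theta^{k-1}+r^{k-1})-\eta b^{k-1}\big).$$
Set $x^k:=x^k_+-x^k_-$, $\ w^k:=x^k_++x^k_-$ and $X^k:=X^{k-1}+x^k$.

**Step 2.** For the data $(V^{k-1}+v^{k-1},X^k,w^k)$, compute $p^k$ by (3.6) and a $k^{-2}$-solution $(s^k,z^k)$. Set $y^k:=(s^k,p^k)$, $\ r^k:=r(y^k)$, $\ b^k:=b(y^k)$ and $\theta^k:=\theta^{k-1}+r^k$.

**Step 3.** Compute
$$u^k:=\frac{v^{k-1}}{s^k},\qquad v^k:=u^k\circ A^T\frac g{Au^k+c\mathbf e},\qquad V^k:=V^{k-1}+v^k.$$

**Step 4.** If an output is wanted, compute a $1$-solution $(\hat s^k,\hat z^k)$ for $(V^k,X^k,w^k)$ and return
$$f^k:=\tfrac1kP(X^k+w^k+\hat z^k).$$

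---

Step 3 is the RL update with $s^k$ in place of $a$. It is well defined by (2.1), because $v_j^k>0$ for all $k$ whenever $(A^Tg)_j>0$. Also $\|v^k\|_1\le1$. Lemma 4.1 below gives $0\le b^k\le\mathbf e$, so $w^k\ge\mathbf e/n$, as required.

### 3.3 The Subproblem for $s$

The subproblem for $s$ is a resource allocation problem with tree constraints, a classical type [13]. We need a version whose cost does not depend on the sizes of the capacities $C_S$.

**Lemma 3.2** *Let $V\ge0$, $w\ge\mathbf e/n$, $0<\delta\le1$, and $\Gamma:=\|V\|_1+\|X\|_1+\|w\|_1$. A $\delta$-solution can be computed in $O\big(nd\log(n(\Gamma+1)/\delta)\big)$ operations.*

*Proof* Put $h:=Pw/\kappa>0$. For $Z_j\ge0$ and $t_j:=(PX)_j+Z_j$, the equation $V_j/s_j-h_j\log(s_j/\bar s_j)=t_j$ has the unique positive root

$$s_j(Z_j)=\bar s_j\exp\Big(W\Big(\frac{V_j\exp(t_j/h_j)}{h_j\bar s_j}\Big)-\frac{t_j}{h_j}\Big).$$

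This root decreases to zero as $Z_j\to\infty$, and $|d\log s_j/dZ_j|\le1/h_j$. Multiply the equation by $s_j$, and use $-s_j\log(s_j/\bar s_j)\le\bar s_j$ and (3.4). For any pixel set $S$, this gives

$$\sum_{j\in S}Z_js_j\le\|V\|_1-\langle PX,s\circ\mathbf 1_S\rangle+\|w\|_1.\tag{3.8}$$

The right side is at most $\Gamma$ if $P^T(s\circ\mathbf 1_S)\le\mathbf e$.

Call $S\in\mathcal L$ *essential* if $C_{S'}>C_S$ for every member $S'\supsetneq S$. Each member lies in an essential one of no larger capacity. It therefore suffices to impose $\sum_{j\in S}s_j\le C_S$ for essential $S$.

Start from $Z=0$ and $\tau_S=0$ for all $S$. Visit the essential sets, each after its essential subsets. If the constraint of $S$ holds, do nothing. Otherwise let $\tau^*>0$ be the smallest root of

$$\sum_{j\in S}s_j(\max\{Z_j,\tau\})=C_S.$$

At this root, $s\circ\mathbf 1_S$ satisfies every essential constraint. Indeed, the subsets of $S$ have been treated, and its supersets have larger capacity. Hence $\tau^*\le\Gamma/C_S$ by (3.8).

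Let $\rho:=\log(1+\delta/\Gamma)$. In $O(\log(n(\Gamma+1)/\delta))$ bisection steps, each costing $O(|S|)$, we find

$$\tau_S\in\big[\tau^*,\ \tau^*+\rho/(n\kappa C_S)\big].$$

Replace $Z_j$ by $\max\{Z_j,\tau_S\}$ for $j\in S$. Since $h_j\ge1/(n\kappa C_S)$ on $S$, we then have $\exp(-\rho)\le(P^Ts)_S\le1$.

The entries of $s$ only decrease during this process, so the final $s$ is feasible. The final $Z$ equals $Pz$, where

$$z_S:=C_S\max\Big\{0,\ \tau_S-\max_{S'\supsetneq S}\tau_{S'}\Big\}$$

and an empty maximum is zero. If $z_S>0$, then $Z$ did not change on $S$ after $S$ was visited, so $(P^Ts)_S\ge\exp(-\rho)$. Using (3.8) for the whole image, we conclude that

$$\mathbf e^Tz-\langle Pz,s\rangle\le(\exp(\rho)-1)\langle Z,s\rangle\le\delta.$$

The operation count follows from $\sum_S|S|\le nd$. □

**Remark 3.1** Suppose that $A^T\mathbf e=\mathbf e$, as for a normalized periodic blur. Then the single pixels already form a family of quality $1+4/\alpha$, and the subproblem has the explicit solution $s_j=\min\{s_j(0),C_{\{j\}}\}$. For $\alpha\ge1$, the range tested in [28], Theorem 4.1 then gives error $O(\log^2n/k)$ per photon with $O(n)$ operations per iteration besides the RL step.

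## 4 Convergence Analysis

We prove one inequality for each of Steps 1–3 and add them. The error terms of Steps 1 and 3 are absorbed by the curvature of the subproblem in Step 2.

Let $B_S(y',y):=b_S(y')-b_S(y)-\langle\nabla b_S(y),y'-y\rangle$. The first lemma is the reason for the constraint $P^Ts\le\mathbf e$.

**Lemma 4.1** *For $y,y'\in\mathcal Y$ and $S\in\mathcal L$, we have $|r_S(y)|\le2$, $\ 0\le b_S(y)\le1$, and*

$$|r_S(y')-r_S(y)|^2\le6\kappa B_S(y',y),\qquad|b_S(y')-b_S(y)|^2\le4\kappa B_S(y',y).$$

*Proof* We have $a^TP_S+\lambda\sum_i\|D_iP_S\|=1$ and $0\le s^TP_S\le1$, which bounds $r_S$. By (3.4), $\mathrm{KL}(s_j,\bar s_j)\le s_j\log n+\bar s_j$. Hence $0\le\kappa b_S\le\log n+3/2$.

Next put

$$\xi^2:=\sum_jP_{jS}\big(\sqrt{s_j'}-\sqrt{s_j}\big)^2,\qquad\zeta^2:=\frac\lambda2\sum_i\|D_iP_S\|\,\|p_i'-p_i\|^2.$$

By (2.3), $\xi^2+\zeta^2\le\kappa B_S(y',y)$. The Cauchy-Schwarz inequality gives $|r_S(y')-r_S(y)|\le2\xi+\sqrt2\zeta$, which proves the estimate for $r_S$.

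For $b_S$, join $s$ to $s'$ by the path $s(t):=((1-t)\sqrt s+t\sqrt{s'})^2$. It lies below $(1-t)s+ts'$, so it is feasible. By (3.4) and the bound $\tau\log^2\tau\le1$ on $(0,1]$,

$$\sum_jP_{jS}\,s_j(t)\log^2\frac{s_j(t)}{\bar s_j}\le\log^2n+1.$$

The derivative of $\sum_jP_{jS}\mathrm{KL}(s_j(t),\bar s_j)$ is therefore at most $2\xi(\log^2n+1)^{1/2}$ in absolute value. The term of $\kappa b_S$ containing $p$ changes by at most $\sqrt2\zeta$. Thus

$$\kappa^2|b_S(y')-b_S(y)|^2\le(4\log^2n+6)(\xi^2+\zeta^2)\le4\kappa^3B_S(y',y).\qquad□$$

From now on, stop the algorithm after $K\ge1$ iterations, and let $y^{K+1}=(s^{K+1},p^{K+1})$ denote an **arbitrary** point of $\mathcal Y$. Write $\sigma^k:=\log s^k$, $\ b^{K+1}:=b(y^{K+1})$ and $B^k:=B(y^{k+1},y^k)$. All sums over $k$ run from $1$ to $K$.

To analyze Step 3, treat the background as an extra column, with $A_{i0}:=c$ and $f_0:=1$. An *allocation* is an array $q_{ij}\ge0$, $0\le j\le n$, with $\sum_jq_{ij}=g_i$ and with $q_{ij}=0$ whenever $A_{ij}=0$. Its *marginal* is the vector $v_j:=\sum_iq_{ij}$, $1\le j\le n$. Define

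$$H(q):=\sum_i\sum_{j\ge0}q_{ij}\log\frac{q_{ij}}{g_iA_{ij}}-\sum_{j\ge1}(v_j\log v_j-v_j).$$

This function is convex. Up to linear terms, it is the sum of the convex functions $q_{ij}\log(q_{ij}/v_j)$, $j\ge1$, and $q_{i0}\log q_{i0}$. Jensen's inequality in each row gives, for $f\ge0$,

$$-\Lambda(f)\le H(q)+\sum_{j\ge1}\Big(v_j\log\frac{v_j}{f_j}-v_j\Big).\tag{4.1}$$

If $\Lambda(f)$ is finite, equality holds for $q_{ij}=q_{ij}(f):=g_iA_{ij}f_j/(Af+c\mathbf e)_i$. The allocation $q^k:=q(u^k)$ has marginal $v^k$.

**Lemma 4.2** *We have*

$$\sum_k\big[H(q^k)+\langle v^k,\sigma^k\rangle+\mathrm{KL}(v^k,v^{k-1})\big]\le\sum_k\big[\langle s^k,f^*\rangle-\Lambda(f^*)\big]+\log n+1.$$

*Proof* The argument is that of [7], with a varying denominator. Since $u^k=v^{k-1}/s^k$, every allocation $q$ with marginal $v$ satisfies

$$\begin{aligned}H(q)+\langle v,\sigma^k\rangle+\mathrm{KL}(v,v^{k-1})&=\sum_i\sum_{j\ge0}q_{ij}\log\frac{q_{ij}}{g_iA_{ij}u^k_j}+\mathbf e^Tv^{k-1}\\&=\mathrm{KL}(q,q^k)-\Lambda(u^k)+\mathbf e^Tv^{k-1},\end{aligned}$$

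where $u^k_0:=1$. Apply this to $q^k$ and to $q^*:=q(f^*)$, whose marginal we call $v^*$. Since $\mathrm{KL}(q^*,q^k)\ge\mathrm{KL}(v^*,v^k)$, the $k$th term on the left of the lemma is at most

$$H(q^*)+\langle v^*,\sigma^k\rangle+\mathrm{KL}(v^*,v^{k-1})-\mathrm{KL}(v^*,v^k).$$

Equality in (4.1) and the scalar inequality $v\log s-sf\le v\log(v/f)-v$ give

$$H(q^*)+\langle v^*,\sigma^k\rangle\le\langle s^k,f^*\rangle-\Lambda(f^*).$$

Now sum over $k$. Since $\|v^*\|_1\le1$, we have $\mathrm{KL}(v^*,\mathbf e/n)\le\log n+1$. □

The next lemma concerns Step 2.

**Lemma 4.3** *Let*
$$\Xi:=\sum_k\big[\langle x^k,r^k\rangle+\langle w^k,b^{k+1}-b^k-B^k\rangle\big].$$
*Then*

$$\langle V^K,\sigma^{K+1}\rangle+\langle X^K,r(y^{K+1})\rangle\le\sum_k\big[\langle v^k,\sigma^k\rangle+\mathrm{KL}(v^k,v^{k-1})\big]+\Xi+2.$$

*Proof* Put $\Delta^k:=v^k-v^{k-1}$ and $t^k:=\sigma^{k+1}-\sigma^k$ for $k\ge1$, and set $\Delta^0:=0$, $w^0:=0$. The objective (3.5) in iteration $k$ is

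$$G_k(y)=\langle V^k-\Delta^k,\log s\rangle+\langle X^k,r(y)\rangle-\langle w^k,b(y)\rangle,$$

and the same formula gives $G_0=0$.

By (3.7), $\nabla_sG_k(y^k)=Pz^k$, and

$$\langle Pz^k,s^{k+1}-s^k\rangle\le\mathbf e^Tz^k-\langle Pz^k,s^k\rangle\le k^{-2}.$$

The corresponding term in $p$ is nonpositive, because $p^k$ is an exact maximizer. Now expand $G_k$ about $y^k$. The map $r$ is affine and $V^k-\Delta^k\ge v^{k-1}$, so

$$G_k(y^{k+1})\le G_k(y^k)+k^{-2}-\langle v^{k-1},\exp(t^k)-\mathbf e-t^k\rangle-\langle w^k,B^k\rangle.$$

By (2.3), it follows that

$$G_k(y^{k+1})\le G_k(y^k)+k^{-2}+\mathrm{KL}(v^k,v^{k-1})-\langle\Delta^k,t^k\rangle-\langle w^k,B^k\rangle.\tag{4.2}$$

Define

$$U_k(y):=\langle V^k,\log s\rangle+\langle X^k,r(y)\rangle=G_k(y)+\langle\Delta^k,\log s\rangle+\langle w^k,b(y)\rangle.$$

Then (4.2) reads

$$U_k(y^{k+1})\le U_k(y^k)+k^{-2}+\mathrm{KL}(v^k,v^{k-1})+\langle w^k,b^{k+1}-b^k-B^k\rangle.$$

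Moreover, $U_k(y^k)=U_{k-1}(y^k)+\langle v^k,\sigma^k\rangle+\langle x^k,r^k\rangle$ and $U_0=0$. Summing over $k$ proves the lemma. □

Step 1 is designed to control $\Xi$.

**Lemma 4.4** *We have*

$$\Xi\le\sum_k\big[J(f^*)-\langle s^k,f^*\rangle\big]+1+\frac1\eta\Big(4+R\log(4nR)-\frac{\|w^K\|_1}4\Big).$$

*Proof* For $0\le k\le K$, let $\tilde x^k_\pm:=\frac1n\exp(\mp\eta\theta^k-\eta b^{k+1})$. Let $\Pi_k$ be the sum of all entries of $\tilde x^k_+$ and $\tilde x^k_-$, so that $\Pi_0\le4$. For $k\ge1$, put

$$\epsilon^k_\pm:=\pm\eta(r^k-r^{k-1})+\eta(b^{k+1}-b^{k-1}).$$

By Lemma 4.1, $\|\epsilon_\pm^k\|_\infty\le5\eta$. The definitions give

$$\tilde x^k_\pm=x^k_\pm\circ\exp(-\epsilon^k_\pm),\qquad\tilde x^{k-1}_\pm=x^k_\pm\circ\exp\big(\pm\eta r^k+\eta(b^{k+1}-b^k)-\epsilon^k_\pm\big).$$

Apply $\exp(-t)\le1-t+t^2$, valid for $|t|\le1$, to the first identity, and $\exp(t)\ge1+t$ to the second. Subtracting, we obtain

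$$\eta\big[\langle x^k,r^k\rangle+\langle w^k,b^{k+1}-b^k\rangle\big]\le\Pi_{k-1}-\Pi_k+\sum_\pm\langle x^k_\pm,(\epsilon^k_\pm)^2\rangle.\tag{4.3}$$

For $k=1$, the last term is at most $100\eta^2\le\eta$. For $k\ge2$, Lemma 4.1 gives

$$(\epsilon^k_\pm)^2\le\eta^2\kappa\big((\sqrt6+2)\sqrt{B^{k-1}}+2\sqrt{B^k}\big)^2\le24\eta^2\kappa\,(B^{k-1}+B^k).$$

The exponents in Step 1 change by at most $7\eta$ per iteration, so $w^k\le2w^{k-1}$ for $k\ge2$. The last terms of (4.3) therefore add up to at most

$$\eta+72\eta^2\kappa\sum_k\langle w^k,B^k\rangle=\eta+\eta\sum_k\langle w^k,B^k\rangle.$$

Consequently,

$$\Xi\le1+(4-\Pi_K)/\eta.\tag{4.4}$$

By Proposition 2.1, $f^*=Px^*$ with $\|x^*\|_1\le R$. Since $\Pi_K\ge\exp(\eta\|\theta^K\|_\infty)/(2n)$, we have

$$-\eta\langle x^*,\theta^K\rangle\le R\log(2n\Pi_K)\le R\log(4nR)+\Pi_K/2.$$

Together with (4.4) and $\Pi_K\ge\|w^K\|_1/2$, this yields

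$$\Xi\le\langle x^*,\theta^K\rangle+1+\frac1\eta\Big(4+R\log(4nR)-\frac{\|w^K\|_1}4\Big).$$

Finally, $\langle x^*,r^k\rangle=\langle f^*,a+\lambda D^Tp^k-s^k\rangle\le J(f^*)-\langle s^k,f^*\rangle$ for each $k$. □

We now add the three inequalities.

**Theorem 4.1** *Assume (2.1) and $N=1$, and let $\mathcal L$ have quality $R$. For every $K\ge1$, the output $f^K$ of Algorithm 1 is nonnegative, and*

$$K\big(E(f^K)-E(f^*)\big)+17\kappa\|w^K\|_1\le220\,\kappa R\log(4nR).\tag{4.5}$$

*Proof* We omit the superscript $K$ on $V,X,w,\hat s,\hat z$. By (3.4), $\log(\hat s/\bar s)\le\kappa\mathbf e$. Thus (3.7) gives

$$Kf^K=P(X+w+\hat z)\ge V/\hat s\ge0.$$

Apply (4.1) to $f^K$ and the allocation $K^{-1}\sum_kq^k$, whose marginal is $V/K$. Since $H$ is convex,

$$-K\Lambda(f^K)\le\sum_kH(q^k)+\langle V,\log\hat s\rangle-\|V\|_1.\tag{4.6}$$

Next, $J$ is sublinear and $J(P_S)=1$. By (3.7) and (3.8),

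$$\begin{aligned}KJ(f^K)&\le J(PX)+\|w\|_1+\mathbf e^T\hat z\\&\le J(PX)-\langle PX,\hat s\rangle+\|V\|_1+2\|w\|_1+1.\end{aligned}\tag{4.7}$$

Choose $\hat p$ with $\|\hat p_i\|\le1$ and $\langle\hat p_i,D_iPX\rangle=\|D_iPX\|$ for all $i$, and take $y^{K+1}:=(\hat s,\hat p)$. Then $J(PX)-\langle PX,\hat s\rangle=\langle X,r(y^{K+1})\rangle$. Adding (4.6) and (4.7) gives

$$KE(f^K)\le\sum_kH(q^k)+\langle V,\sigma^{K+1}\rangle+\langle X,r(y^{K+1})\rangle+2\|w\|_1+1.$$

Now apply Lemma 4.3, and then Lemmas 4.2 and 4.4. The terms $\langle s^k,f^*\rangle$ cancel, and we are left with

$$KE(f^K)\le KE(f^*)+\log n+5+72\kappa\big(4+R\log(4nR)\big)-(18\kappa-2)\|w\|_1.$$

This implies (4.5), because $\kappa\ge2$, $\ \log n+5\le3\kappa$ and $R\log(4nR)\ge2$. □

Undoing the normalization gives the main result.

**Theorem 4.2** *Let $\alpha>0$ and $c\ge0$, and assume (2.1). Run Algorithm 1 on the data $g/N$, $c/N$ with the family of Lemma 3.1, and multiply its outputs by $N$. The resulting images $f^k\ge0$ satisfy*

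$$F(f^k)-F^*\le C\,\alpha N\,\frac{\log^4n}k\qquad\text{for all }k\ge1,$$

*where $C$ is an absolute constant. The setup costs one product with $A^T$ and $O(n\log n)$ scalar operations. Iteration $k$ costs one evaluation of $A^T(g/(Au+c\mathbf e))$ and $O(n\log n\log(nk))$ scalar operations.*

*In particular, suppose that $A$ is an $n\times n$ convolution matrix applied by fast Fourier transforms, and let $0<\varepsilon\le1$. Then an image $f\ge0$ with $F(f)-F^*\le\varepsilon\alpha N$ is found in*

$$O\big(\varepsilon^{-1}n\log^5n\,\log(n/\varepsilon)\big)$$

*scalar operations, uniformly in $A$, $\alpha$, $c$ and $g$.*

*Proof* The error bound is (4.5) with $R=32L(L+2)=O(\log^2n)$. Since $E(f^k)\ge E(f^*)$ for the normalized problem, (4.5) also gives

$$\|x^k\|_1\le\|w^k\|_1\le13R\log(4nR)\qquad\text{for every }k.$$

Hence $\Gamma=O(k\log^3n)$ in both uses of Lemma 3.2 in iteration $k$, and each use costs $O(n\log n\log(nk))$. The other computations in Steps 1, 2 and 4 involve only the $O(n\log n)$ nonzero entries of $P$ and of the vectors $D_iP_S$. □

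The proof of Theorem 4.1 does not use the form of the matrices $D_i$, provided that $J$ is positive at nonzero $f\ge0$. It therefore applies to three-dimensional and nonlocal TV as soon as a good laminar family is known.

One is supplied by a theorem of Räcke, Shah and Täubig [20], with the running time of Peng [19]. Consider a connected undirected graph with $n$ vertices, $M$ edges and polynomially bounded capacity ratios. In $O(M\operatorname{polylog}n)$ time one can compute, with high probability, a laminar family of vertex sets of depth $O(\log n)$ with the following property. Every demand vector $\mu$ of sum zero with $|\mu^T\mathbf 1_S|\le\operatorname{cut}(S)$ for all members $S$ can be routed with congestion $O(\log^4n)$.

**Corollary 4.1** *Assume (2.1). Partition the $M$ edges of a connected simple graph on the pixels into groups of size at most $\gamma$. Let $D_if$ list the weighted differences $\beta_{jl}(f_j-f_l)$ in group $i$, where $\beta_{jl}>0$. Suppose that the nonzero numbers among the $a_j$ and $\lambda\beta_{jl}$ have ratios bounded by a fixed polynomial in $n$.*

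*Then, after $O(M\operatorname{polylog}n)$ randomized preprocessing, the rescaled outputs of Algorithm 1 satisfy, with high probability,*

$$F(f^k)-F^*=O\big(\sqrt\gamma\,\alpha N\log^6n/k\big).$$

*Iteration $k$ costs one RL step and $O(M\log n\log(nk))$ scalar operations.*

*Proof* Give the edges the capacities $\lambda\beta_{jl}$. Add a vertex $0$, joined to each pixel $j$ with $a_j>0$ by an edge of capacity $a_j$. Compute the family above, and replace each member containing $0$ by its complement. The nonempty sets so obtained form a laminar family of pixel sets of depth $O(\log n)$.

Let $\mu\in\mathbb R^n$ satisfy $\|P^T\mu\|_\infty\le1$, and balance it at vertex $0$. Since $C_S\le\operatorname{cut}(S)$, this demand can be routed with congestion $O(\log^4n)$. Hence, for $f\ge0$,

$$\langle\mu,f\rangle\le O(\log^4n)\Big(a^Tf+\lambda\sum_{\{j,l\}}\beta_{jl}|f_j-f_l|\Big)\le O(\sqrt\gamma\log^4n)\,J(f).$$

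By linear programming duality, the supremum of the left side over such $\mu$ equals $\min\{\|x\|_1:Px=f\}$. The family therefore has quality $O(\sqrt\gamma\log^4n)$. Each edge is cut by $O(\log n)$ members, so the rest of the proof is that of Theorem 4.2. □

## 5 Comparison with Existing Methods

For a large class of algorithms, no bound of the form (1.3) is possible, even for denoising. The obstruction is the familiar finite speed of propagation.

**Proposition 5.1** *Let $m_1=m_2=16\rho$ with $\rho$ a positive integer, and take $A=I$, $c=0$ and $\alpha=1/(2\rho)$. Consider a deterministic rule that returns an image $f\ge0$ whose value at each pixel depends on the data only through $N$ and the counts within distance $\rho$ of that pixel. Then $F(f)-F^*\ge\alpha N/400$ for some $g\in\{0,1\}^n$ with $N=n/2$.*

*Proof* Let $g$ be the indicator of the columns $1,\dots,8\rho$. Let $g'$ be the indicator of the columns $2\rho+1,\dots,6\rho$ and $10\rho+1,\dots,14\rho$. Each consists of stripes and gaps of a common width $l$, with $l=8\rho$ and $l=4\rho$ respectively.

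In each case, let $p$ be the horizontal field that runs linearly between $1$ and $-1$ so that $D^Tp=2/l$ on the stripes and $D^Tp=-2/l$ on the gaps. Then $s:=\mathbf e+\lambda D^Tp\ge0$. Also $J(f)\ge\langle s,f\rangle$ for all $f$, with equality at nonnegative multiples of the data. Minimizing $\langle s,f\rangle-\Lambda(f)$ pixel by pixel shows that $2g/3$ and $g'/2$ are minimizers of the two problems.

The $n/8$ pixels in the columns $3\rho+1,\dots,5\rho$ see the same data in both problems, so each receives the same value $t$ in both. For all $t\ge0$,

$$\iota(3t/2)+\iota(2t)\ge\log(49/48)>1/49.$$

By (2.2), which holds for any $N$ by scaling, the two errors add up to at least $\alpha N/196$. □

For $A=I$, each iteration of the explicit primal-dual method [3] moves information a bounded distance. So does each iteration of PIDAL [9] with a fixed number of inner steps. Suppose these methods are initialized pixelwise and their parameters depend only on $n$, $\alpha$ and $N$. Then they need $\Omega(\sqrt n)$ iterations, and $\Omega(n^{3/2})$ operations, to bring the error below $1/400$ per photon on both examples. Algorithm 1 needs $O(\log^4n)$ iterations.

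Proposition 5.1 does not cover PIDSplit+ [24] or the algorithm of [28], because their Fourier steps are nonlocal. For those methods we compare only the guarantees. The bound in [11] depends on Euclidean norms of the solution and its multipliers, and the convergence theorem in [28] concerns the penalized model.

## 6 Concluding Remarks

Under the assumptions (2.1), the KL-TV model with a nonnegativity constraint can be solved at the rate known for the unregularized RL algorithm, up to logarithmic factors and with nearly linear extra work per iteration. The blur, the regularization parameter, the background and the dynamic range do not enter the bound per photon.

Our guarantee concerns the objective value in exact arithmetic. Through (2.2) it controls the fitted intensities wherever $g_i>0$, but it gives no rate for $\|f^k-f^*\|$. The constants are large, and we make no claim about running times on images of practical size. We have not shown that the rate $1/k$ is optimal. Reducing the logarithmic factors and treating higher order penalties are natural next problems.
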